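\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\plim}{plim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gh}{\Gamma^{1/2}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{A Short Proof of the Precise Error Formula for the LASSO under Correlated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean squared error (MSE) of the LASSO when the rows of a Gaussian design are correlated. Alrashdi, Sifaou, Kammoun, Alouini and Al-Naffouri expressed this error through a scalar min-max problem, which they obtained by reducing Gordon's auxiliary optimization one variable at a time. We give a complete proof that needs no such reduction. The auxiliary objective is evaluated at one explicit primal vector and one explicit dual vector, and an identity with two nonnegative terms then locates the minimizer. The argument also proves that the scalar problem has a unique solution, and it yields the support recovery probabilities. The correlation matrix may be singular or unbounded in norm, and its spectrum need not converge.
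\end{abstract}

\section{Introduction}

The LASSO \cite{tib} estimates a sparse vector $x_0\in\R^n$ from observations $y=Ax_0+z\in\R^m$ by
\begin{equation}\label{lasso}
\widehat x\in\arg\min_x\ |y-Ax|_2^2+\lambda|x|_1 ,
\end{equation}
where $\lambda>0$ and $|\cdot|_q$ is the $\ell_q$-norm.

For iid Gaussian designs, its exact asymptotic error was established in \cite{bm} by approximate message passing (AMP). A second route starts from Gordon's inequality \cite{gordon} and its two-sided form, the Convex Gaussian Min-max Theorem (CGMT) \cite{stojnic,toh}. It replaces \eqref{lasso} by an auxiliary optimization (AO), which is usually reduced to a low-dimensional problem before the limit is taken \cite{tah,gmh}. Miolane and Montanari \cite{mm} and Celentano, Montanari and Wei \cite{cmw} compare the AO minimizer with an explicit candidate by proving that the AO cost is locally strongly convex. Their rows are iid, so that cost has a closed form. Rotationally invariant designs with a compactly supported limiting spectrum are studied in \cite{gak,ls} through the convergence of vector AMP.

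The formula for correlated rows is due to Alrashdi \emph{et al.} \cite{source}, who outline a proof by reduction. It exchanges minima and maxima in an objective that is not convex-concave, solves a random nonconvex quadratic program, and passes to the limit inside three nested optimizations. It then needs the optimizers to converge and the limiting optimizer to be unique.

This paper proves the formula without those exchanges or limits. We keep Gordon's comparison, whose short proof is included, and we take the soft-thresholded candidate from \cite{mm,cmw}. The new step is to test the AO against a \emph{single} dual vector, the same for every primal point. What results is a constant plus two nonnegative terms, displayed in \eqref{gap}. The first term fixes the direction of the error vector. The second fixes its length, because soft thresholding sets a positive fraction of the nonzero signal entries to zero. So neither strong convexity nor a closed form of the AO cost is needed, and the only limits are those of six sample averages.

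\section{Problem Formulation}

\subsection{System Model}
We use the model of \cite{source}. The design is $A=\Sigma^{1/2}H$, where $H\in\R^{m\times n}$ has iid $\mathcal N(0,1/n)$ entries. The matrix $\Sigma\neq0$ is deterministic and positive semidefinite, with eigenvalues $\gamma_1,\dots,\gamma_m$ and $\tr\Sigma=O(m)$. The noise is $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The signal has $k$ nonzero entries, drawn iid from a fixed law, and $x_0,H,z$ are independent. We let $n\to\infty$ with $m/n\to\delta\in(0,\infty)$ and $k/n\to\kappa\in(0,1)$.

Let $X_0$ be a typical entry of $x_0$: it is zero with probability $1-\kappa$ and follows the law above otherwise. We assume $\E|X_0|<\infty$, since the scalar cost below is infinite otherwise. Put $\omega=\frac1n\sum_j\min(\gamma_j,1)$. We suppose that \emph{at least one} of the following holds:
\[
\text{(a)}\quad \liminf_{n\to\infty}\omega>0,\qquad\qquad\text{(b)}\quad \E X_0^2<\infty .
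\]
Condition (b) is implicit in \cite{source}, where the signal-to-noise ratio is $\kappa/\sigma^2$, and it places no further restriction on $\Sigma$. Condition (a) holds, for instance, when $\Sigma$ has unit diagonal and bounded norm.

\subsection{Performance Metrics}
In both $\R^n$ and $\R^m$ we use the normalized notation
\[
\ip{u}{v}=u^Tv/n,\qquad \|u\|^2=\ip uu,\qquad \|u\|_1=|u|_1/n .
\]
\textbf{Mean squared error:} This is ${\rm MSE}=\|\widehat x-x_0\|^2$.\\
\textbf{Support recovery:} For $\xi>0$, let $\Phi_{\xi,\rm on}(x)$ be the fraction of indices in the support of $x_0$ with $|x_i|\ge\xi$. Let $\Phi_{\xi,\rm off}(x)$ be the fraction of the other indices with $|x_i|\le\xi$.

Section \ref{sec:main} states the results and Section \ref{sec:proof} proves them. The Appendix covers the boundary case $\omega\to0$, in which almost all eigenvalues vanish and the estimate tends to zero.

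\section{Main Results}\label{sec:main}
Let $Z\sim\mathcal N(0,1)$ be independent of $X_0$, and let $Q(t)=\PP(Z>t)$. The minimum
\[
e(q;t)=\min_x\ \tfrac12(x-q)^2+t|x|
\]
is attained at the soft threshold $\eta(q;t)={\rm sign}(q)(|q|-t)_+$. For $\alpha,\beta>0$, let $\mu=\mu(\alpha,\beta)$ be the root in $(-\infty,1/\max_j\gamma_j)$ of
\begin{equation}\label{mu}
\frac1n\sum_{j=1}^m\frac{\gamma_j(\gamma_j\alpha+\sigma^2)}{(1-\gamma_j\mu)^2}=\frac{\beta^2}4 .
\end{equation}
On that interval the left side increases from $0$ to $\infty$, so the root exists and is unique.

\begin{theorem}[MSE of the LASSO; {\cite[Theorem 1]{source}}]\label{thm:mse}
Define
\[
\cD(\alpha,\beta,\chi)=\frac1n\sum_{j=1}^m\frac{\gamma_j\alpha+\sigma^2}{1-\gamma_j\mu}
-\Big(\frac{\beta^2}4\mu+\frac\chi2+\frac{\alpha\beta^2}{2\chi}\Big)
+\frac\chi\alpha\,\E\, e\Big(X_0+\frac{\alpha\beta}\chi Z;\frac{\lambda\alpha}\chi\Big).
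\]
For every $n$, the problem $\min_{\alpha>0}\sup_{\beta,\chi>0}\cD$ has a unique minimizer $\alpha_\star$, and at $\alpha_\star$ the supremum is attained at a unique pair $(\beta_\star,\chi_\star)$. For any choice of minimizer in \eqref{lasso},
\[
\plim_{n\to\infty}\ ({\rm MSE}-\alpha_\star)=0 .
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

\begin{remark}
The number $\alpha_\star$ depends on $n$ through the eigenvalues, so the conclusion is written as a difference. If $\alpha_\star$ converges, the MSE has the same limit. Equation \eqref{mu} is the one in \cite{source}, rearranged to allow $\gamma_j=0$.
\end{remark}

\begin{remark}
The conclusion can fail when neither (a) nor (b) holds. Take $\Sigma=n^{-4}I$ and nonzero entries with tail $t^{-3/2}$. Then $\widehat x=0$ with probability tending to one, and $n^{-1/3}\,{\rm MSE}$ has a nondegenerate stable limit.
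\end{remark}

The same proof gives the second theorem of \cite{source}.

\begin{theorem}[Probability of support recovery]\label{thm:supp}
Let $Y=\eta\big(X_0+\frac{\alpha_\star\beta_\star}{\chi_\star}Z;\frac{\lambda\alpha_\star}{\chi_\star}\big)$. For every fixed $\xi>0$, both
\[
\Phi_{\xi,\rm on}(\widehat x)-\PP\big(|Y|\ge\xi\,\big|\,X_0\ne0\big)
\quad\text{and}\quad
\Phi_{\xi,\rm off}(\widehat x)-\PP\big(|Y|\le\xi\,\big|\,X_0=0\big)
\]
tend to zero in probability.
\end{theorem}
\begin{proof}
See Section \ref{sec:apply}.
\end{proof}

\section{Approach and Proof}\label{sec:proof}
It suffices to prove the limits along a further subsequence of any given subsequence. We may therefore condition on $x_0$ and assume that its empirical law converges weakly to the law of $X_0$, with $\|x_0\|^2\to\E X_0^2$ under (b). We may also assume that either (a) holds or $\omega\to0$. By rotation invariance of $(H,z)$, we take $\Sigma=\Gamma={\rm diag}(\gamma_j)$.

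Throughout, $c$ and $C$ are positive constants independent of $n$. We write ``whp'' for ``with probability tending to one'', and $\simeq$ for equality up to $o_P(1)$.

\subsection{Comparing the LASSO with the AO}
In terms of the error $w=x-x_0$, the LASSO minimizes the convex function
\[
L(w)=\|z-\Gh Hw\|^2+\lambda\|x_0+w\|_1 .
\]
Let $g\in\R^m$ and $h\in\R^n$ be standard Gaussian vectors, independent of each other and of $(H,z)$. The AO objective is
\[
K(w,u)=2\ip{u}{z+\|w\|\Gh g}-\|u\|^2-2\|\Gh u\|\ip hw+\lambda\|x_0+w\|_1 ,
\]
and we put $\bar K(w)=\sup_uK(w,u)$. The next lemma is the known pair of tail bounds behind the CGMT \cite{gordon,toh}. We recall its proof, using Kahane's interpolation \cite{kahane}.

\begin{lemma}\label{lem:comp}
Let $\cS\subset\R^n$ be a deterministic set and $\cB$ a deterministic closed ball. For any level $t$, which may depend on $z$,
\[
\PP\big(\inf_\cS L<t\big)\le2\,\PP\big(\inf_\cS\bar K\le t\big),\qquad
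\PP\big(\min_\cB L>t\big)\le2\,\PP\big(\inf_\cB\bar K\ge t\big).
\]
\end{lemma}
\begin{proof}
Condition on $z$. We have $L(w)=\max_uJ_0(w,u)$, where
\[
J_0(w,u)=2\ip u{z-\Gh Hw}-\|u\|^2+\lambda\|x_0+w\|_1 .
\]
Let $J=J_0+2\zeta\|w\|\|\Gh u\|$, with an independent $\zeta\sim\mathcal N(0,1/n)$. The Gaussian processes $J$ and $K$ have the same mean. At $(w,u),(w',u')$, the covariance of $J$ exceeds that of $K$ by
\[
\Delta=\tfrac4n\big(\|w\|\|w'\|-\ip w{w'}\big)\big(\|\Gh u\|\|\Gh u'\|-\ip u{\Gamma u'}\big)\ge0 ,
\]
which vanishes if $w=w'$ or $u=u'$.

On finite index sets let $f(q)=\prod_w\big(1-\prod_u\phi(q_{w,u})\big)$, where $\phi:\R\to[0,1]$ is a smooth nonincreasing step. Its mixed second derivatives with $w\ne w'$ are nonnegative. Interpolate the centered parts of $J$ and $K$ with weights $\sqrt\theta$ and $\sqrt{1-\theta}$. Gaussian integration by parts gives $\frac d{d\theta}\E f=\frac12\sum\Delta\,\E\,\partial^2f\ge0$. Letting $\phi$ tend to the indicator of $(-\infty,t]$, we obtain
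\begin{equation}\label{gordon}
\PP(\exists w\ \forall u:\ J\le t)\le\PP(\exists w\ \forall u:\ K\le t).
\end{equation}
Monotone limits, first in the $u$'s and then in the $w$'s, extend this to countable dense index sets. The left event contains $\{\inf_\cS L<t,\ \zeta\le0\}$, which gives the first bound.

For the second, let $u$ be the residual at a minimizer of $L$ over $\cB$. First-order optimality says that $\min_\cB J_0(\cdot,u)=\min_\cB L$. If this exceeds $t$, then $\min_\cB J_0(\cdot,u')>t$ for all $u'$ near $u$. Now apply \eqref{gordon} to $-J$ and $-K$, with the roles of $w$ and $u$ exchanged, and intersect with $\{\zeta\ge0\}$.
\end{proof}

\subsection{Solving the Scalar Problem}
For $\nu,b>0$ define
\[
s=\frac1n\sum_j\frac{\gamma_j}{1+\nu\gamma_j},\qquad
W=\eta\Big(X_0+\frac bsZ;\frac\lambda{2s}\Big)-X_0,\qquad
a=\sqrt{\E W^2},\qquad p=\PP\Big(|sX_0+bZ|>\frac\lambda2\Big).
\]
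The variable $W$ minimizes $sw^2-2bZw+\lambda|X_0+w|$. Thus there is a $V$ with
\begin{equation}\label{sub}
2bZ=2sW+\lambda V,\qquad |V|\le1,\qquad V(X_0+W)=|X_0+W| .
\end{equation}
We choose $(\nu,b)$ to solve
\begin{equation}\label{fp}
\nu s=p,\qquad\qquad b^2=\Theta:=\frac1n\sum_j\frac{\gamma_j(\gamma_ja^2+\sigma^2)}{(1+\nu\gamma_j)^2}.
\end{equation}
Integration by parts gives $\E ZW=bp/s$, so the first equation says that $\E ZW=\nu b$.

\begin{lemma}\label{lem:exist}
The system \eqref{fp} has a solution. Under (a), the numbers $\nu,b,s,a$ lie in $[c,C]$.
\end{lemma}
\begin{proof}
As $\nu$ runs over $(0,\infty)$, the product $\nu s$ increases strictly from $0$ to ${\rm rank}(\Sigma)/n$, while $p$ decreases to $2Q(\lambda/2b)$. So the first equation defines a continuous curve $\nu(b)$ on the interval where $2Q(\lambda/2b)<{\rm rank}(\Sigma)/n$. At the right end of this interval, $b\to\infty$ or $\nu\to\infty$. On the curve $s\le1/\nu$, so
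\begin{equation}\label{nu}
b\to0\text{ and }\nu\to\infty\text{ force }p\to0,\qquad\text{whereas }p=\nu s\ge\omega/2\text{ if }\nu\ge1 .
\end{equation}
For fixed $n$, it follows that $\nu$ stays bounded as $b\to0$. Hence $b^2<\Theta$ for small $b$.

Consider any point of the curve with $b^2\le\Theta$. Bounding $\nu\Theta$ term by term gives
\begin{equation}\label{energy}
\nu b^2\le sa^2+\sigma^2p .
\end{equation}
By \eqref{sub}, $\frac\lambda2\E VW=\nu b^2-sa^2\le\sigma^2$, and so $\E|X_0+W|=\E VX_0+\E VW\le C$. A shift makes $|bZ|$ stochastically larger, so
\[
\E\big(b|Z|-\tfrac\lambda2\big)_+\le\E\big(|sX_0+bZ|-\tfrac\lambda2\big)_+=s\,\E|X_0+W|\le Cs .
\]
Since $s\le\tr\Sigma/n$, this bounds $b$. It also shows that $\nu\to\infty$ forces $b\to0$, so \eqref{nu} bounds $\nu$ in terms of a lower bound on $\omega$. Therefore $b^2>\Theta$ near the right end, and the intermediate value theorem gives a solution.

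Under (a) we have just shown that $b,\nu,s\le C$. The other bounds follow in turn from
\[
s\ge\frac\omega{1+\nu},\qquad b^2\ge\frac{\sigma^2s^2n}{\tr\Sigma},\qquad
\nu\ge\frac{2Q(\lambda/2b)}s,\qquad \nu b\le a\le\frac{b+\lambda/2}s ,
\]
where the second inequality and $\nu b\le a$ use Cauchy--Schwarz.
\end{proof}

From now on $(\nu,b)$ is a solution of \eqref{fp}.

\begin{lemma}\label{lem:ident}
The scalar problem of Theorem \ref{thm:mse} has the unique solution $(\alpha_\star,\beta_\star,\chi_\star)=(a^2,2b,2sa^2)$. In particular, $Y=X_0+W$.
\end{lemma}
\begin{proof}
Write a general triple as $\alpha=\theta^2a^2$, $\beta=2b'$, $\chi=2s'\alpha$ with $\theta>0$, and let $\rho_j(\theta)=(\gamma_j\alpha+\sigma^2)^{1/2}$. Then $\cD=\cD_1+\cD_2$, where
\[
\cD_1=\max_{\|\Gh q'\|=b'}2\ip{q'}{\rho(\theta)}-\|q'\|^2,\qquad
\cD_2=\E\min_w\big\{s'(w^2-\alpha)-2b'Zw+\lambda|X_0+w|\big\}.
\]
To see that $\cD_1$ equals the two terms containing $\mu$, add $\mu(\|\Gh q'\|^2-b'^2)$ and complete the square. The maximizer $(I-\mu\Gamma)^{-1}\rho(\theta)$ is feasible by \eqref{mu}. The remaining terms equal $\cD_2$ by the definition of $e$.

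At the claimed solution, $\mu=-\nu$ and the optimizers are $q=(I+\nu\Gamma)^{-1}\rho(1)$ and $W$. Call the two values $\cD_1^\star$ and $\cD_2^\star$.

First let $\theta=1$. Expand $\cD_1$ around $q$, and insert $w=W$ in $\cD_2$. With $q'$ the maximizer,
\[
\cD_1-\cD_1^\star=2\nu\ip{\Gamma q}{q'-q}-\|q'-q\|^2\le2\nu b(b'-b),\qquad
\cD_2-\cD_2^\star\le-2\nu b(b'-b).
\]
Thus $\cD\le\cD_1^\star+\cD_2^\star$. Equality forces $q'=q$, hence $b'=b$. It also forces $W$ to remain the minimizer in $\cD_2$, hence $s'=s$.

Now let $\theta\ne1$, and choose $b'=b$ and $s'=s/\theta$. By Cauchy--Schwarz, $\rho_j(1)\rho_j(\theta)\ge\theta\gamma_ja^2+\sigma^2$, strictly if $\gamma_j>0$. Insert $q'=q$ in $\cD_1$, and use $|X_0+w|\ge|X_0+W|+V(w-W)$ in $\cD_2$. This gives
\[
\cD_1-\cD_1^\star>2sa^2(\theta-1),\qquad
\cD_2-\cD_2^\star\ge\E\min_w\Big\{\frac s\theta(w^2-\alpha)-2sW(w-W)\Big\}=-2sa^2(\theta-1).
\]
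So $\sup_{\beta,\chi}\cD>\cD_1^\star+\cD_2^\star$ whenever $\alpha\ne a^2$.
\end{proof}

\subsection{Probabilistic Analysis of the AO at One Pair}
Assume (a) for the rest of this section. Define
\[
w^\star=\eta\Big(x_0+\frac bsh;\frac\lambda{2s}\Big)-x_0,\qquad
u^\star=(I+\nu\Gamma)^{-1}(z+a\Gh g).
\]
This is the shape that AMP predicts for the error and the residual; see \cite{bm,mh} for iid rows. Define $v$ by $2bh=2sw^\star+\lambda v$, so that \eqref{sub} holds in each coordinate, and put $d_i=1-|v_i|$. Let $\Lambda$ be the mean of $\|u^\star\|^2+\lambda\|x_0+w^\star\|_1$. Then
\begin{equation}\label{lln}
\begin{gathered}
\|w^\star\|^2\simeq a^2,\qquad \ip h{w^\star}\simeq\nu b,\qquad
\|\Gh u^\star\|^2\simeq b^2,\qquad \ip g{\Gh u^\star}\simeq sa,\\
\|u^\star\|^2+\lambda\|x_0+w^\star\|_1\simeq\Lambda,\qquad
\frac1n\sum_id_i|w_i^\star|\simeq\E(1-|V|)|W|\ge c .
\end{gathered}
\end{equation}

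All six limits follow from Chebyshev's inequality. The summands are independent and have bounded variances, because $|w_i^\star|\le C(1+|h_i|)$ and the Gaussian variables $u_j^\star$ and $\sqrt{\gamma_j}u_j^\star$ have bounded variances. The third, fourth and fifth means are exact. The other three means are integrals of uniformly bounded, uniformly Lipschitz functions against the empirical law of $x_0$, so weak convergence applies. The last expectation is positive because the event $\{X_0\ne0,\ |V|<1\}$ has positive probability and $W=-X_0$ on it. It is continuous in $(s,b)\in[c,C]^2$, hence bounded below.

The key quantity is
\begin{equation}\label{gap}
G(w)=2s\big(\|w^\star\|\|w\|-\ip{w^\star}w\big)+\lambda\big(\|x_0+w\|_1-\ip v{x_0+w}\big).
\end{equation}
Both terms are nonnegative.

\begin{lemma}\label{lem:pair}
Let $\cB=\{w:\|w\|\le a+2\}$. Then:
\begin{enumerate}
\item[(i)] $\bar K(w^\star)\le\Lambda+o_P(1)$;
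\item[(ii)] $K(w,u^\star)\simeq\Lambda+G(w)$, uniformly in $w\in\cB$;
\item[(iii)] whp, $\|w-w^\star\|\le C\big(G(w)+\sqrt{G(w)}\big)$ for all $w\in\cB$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The ratio $\hat\nu=\ip h{w^\star}/\|\Gh u^\star\|\simeq\nu$ is positive whp. Then $\|\Gh u\|\ip h{w^\star}\ge\hat\nu\ip u{\Gamma u^\star}$ for every $u$, by Cauchy--Schwarz. Maximizing the resulting quadratic in $u$ gives
\[
\bar K(w^\star)\le\big\|u^\star+(\|w^\star\|-a)\Gh g+(\nu-\hat\nu)\Gamma u^\star\big\|^2+\lambda\|x_0+w^\star\|_1\simeq\Lambda .
\]
The last step uses that $u^\star$, $\Gh g$ and $\Gamma u^\star$ have norm $O_P(1)$, since $\tr\Sigma=O(n)$.

(ii) Use $z+a\Gh g=(I+\nu\Gamma)u^\star$ and \eqref{lln}:
\begin{align*}
K(w,u^\star)&\simeq\|u^\star\|^2+2\nu b^2+2sa(\|w\|-a)-2b\ip hw+\lambda\|x_0+w\|_1\\
&\simeq\|u^\star\|^2+2s\|w^\star\|\big(\|w\|-\|w^\star\|\big)-\ip{2bh}{w-w^\star}+\lambda\|x_0+w\|_1 .
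\end{align*}
The errors depend on $w$ only through the factors $\|w\|$ and $\ip hw$, which are uniformly $O_P(1)$ on $\cB$. Substitute $2bh=2sw^\star+\lambda v$ and $\ip v{x_0+w^\star}=\|x_0+w^\star\|_1$. The last line becomes exactly $\|u^\star\|^2+\lambda\|x_0+w^\star\|_1+G(w)$.

(iii) Put $\theta=\|w\|/\|w^\star\|$, which is at most $C$ whp. The first term of $G$ controls the direction of $w$:
\[
\|w-\theta w^\star\|^2=2\theta\big(\|w^\star\|\|w\|-\ip{w^\star}w\big)\le\theta G(w)/s .
\]
Wherever $d_i>0$ we have $x_{0,i}=-w_i^\star$. So the second term of $G$ is at least $\frac\lambda n\sum_id_i|w_i-w_i^\star|$, and it controls the length of $w$:
\[
|\theta-1|\cdot\frac1n\sum_id_i|w_i^\star|\le\|w-\theta w^\star\|+G(w)/\lambda .
\]
The average on the left is bounded below whp, by \eqref{lln}. Finally, $\|w-w^\star\|\le\|w-\theta w^\star\|+|\theta-1|\|w^\star\|$.
\end{proof}

\subsection{Applying the Comparison}\label{sec:apply}
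Let $\widehat w=\widehat x-x_0$, and measure distances in $\|\cdot\|$. We claim that for deterministic Borel sets $\cT\subset\R^n$,
\begin{equation}\label{transfer}
w^\star\in\cT\ \text{ whp}\qquad\Longrightarrow\qquad{\rm dist}(\widehat w,\cT)\simeq0 .
\end{equation}
We may assume that $\cT\subset\{\|w\|\le a+1\}$. Fix $\epsilon\in(0,1)$ and let $\cS=\{w\in\cB:{\rm dist}(w,\cT)\ge\epsilon\}$. This set contains the boundary of $\cB$. By Lemma \ref{lem:pair}(iii), there is a $c>0$ such that $G\ge3c$ on $\cS$ whp. Parts (i) and (ii) then give $\inf_\cB\bar K<\Lambda+c$ and $\inf_\cS\bar K>\Lambda+2c$ whp. By Lemma \ref{lem:comp},
\[
\min_\cB L\le\Lambda+c<\Lambda+2c\le\inf_\cS L\qquad\text{whp}.
\]
On this event no minimizer of $L$ lies in $\cS$. By convexity none lies outside $\cB$, since the segment joining it to a minimizer over $\cB$ would cross $\cS$. This proves \eqref{transfer}.

Taking $\cT=\{w:|\|w\|-a|\le\epsilon\}$ for arbitrary $\epsilon>0$ gives ${\rm MSE}\simeq a^2$. With Lemma \ref{lem:ident}, this proves Theorem \ref{thm:mse} under (a).

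For Theorem \ref{thm:supp}, fix $\epsilon\in(0,\xi)$ and let $\pi(t)=\PP(|Y|\ge t\mid X_0\ne0)$. This function is $C$-Lipschitz on $t>0$. Let $\cT$ be the set of $w$ with $|\Phi_{t,\rm on}(x_0+w)-\pi(t)|\le\epsilon$ for both $t=\xi\pm\epsilon$. As in \eqref{lln}, $w^\star\in\cT$ whp. Two vectors at distance $o(1)$ differ by more than $\epsilon$ in only $o(n)$ coordinates. So \eqref{transfer} gives $|\Phi_{\xi,\rm on}(\widehat x)-\pi(\xi)|\le C\epsilon$ whp. The same argument applies to $\Phi_{\xi,\rm off}$, with $\pi(t)=\PP(|Y|\le t\mid X_0=0)$.

\section{Conclusion}
The MSE and support recovery formulas of \cite{source} follow from Gordon's comparison and the values of the AO at one explicit pair. The correlation enters through the resolvent $(I+\nu\Gamma)^{-1}$ in the dual vector. This resolvent is defined at zero eigenvalues and damps large ones, which is why a bound on the trace of $\Sigma$ can replace a bound on its norm.

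\section*{Appendix}
Suppose that $\omega\to0$ and $a_0^2:=\E X_0^2<\infty$, as for the all-ones correlation matrix. We show that $p=\PP(Y\ne0)\to0$, that $a\to a_0$, and that $\|\widehat x\|\simeq0$. These three facts give both theorems.

\emph{1) The scalar solution.} If $\nu\to\infty$, the proof of Lemma \ref{lem:exist} gives $p\to0$. If $\nu$ is bounded, then $p=\nu s\le(1+\nu)\omega\to0$. So $p\to0$, and $b\to0$ because $p\ge2Q(\lambda/2b)$. Also $a^2\ge\E[X_0^2;Y=0]\to a_0^2$. By \eqref{fp} and Cauchy--Schwarz, $s^2\le mb^2/(na^2)\to0$.

On $\{|sX_0|\le\lambda/4\}$ use the bound $\E(Z-T)_+^2\le2Q(T)/T^2$, with $T\ge\lambda/4b$. Elsewhere use $\E[Y^2|X_0]\le X_0^2+b^2/s^2\le CX_0^2$. This gives $\E Y^2\le Cb^4p/s^2+o(1)$. Applying \eqref{energy} twice,
\[
b^4p/s^2\le b^2(a^2+\sigma^2\nu)\le b^2a^2+\sigma^2(sa^2+\sigma^2p)=o(1+a^2).
\]
Since $a^2\le2a_0^2+2\E Y^2$, we get $\E Y^2\to0$ and $a\to a_0$.

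\emph{2) The loss.} Fix $\epsilon>0$. Now let $\cB=\{w:\|x_0+w\|\le\epsilon\}$, and let $\cS$ be its boundary. Put $a_1=(a_0^2+\epsilon^2/2)^{1/2}$ and $a_2=a_0+2\epsilon$. We have $\bar K(w)=\|z\|^2+F(\|w\|,\ip hw)+\lambda\|x_0+w\|_1$, where
\[
F(r,t)=\sup_u\big\{2\ip u{z+r\Gh g}-\|u\|^2-2t\|\Gh u\|\big\}-\|z\|^2 .
\]
The function $F$ is convex and nonincreasing in $t$, and $F(0,0)=0$. For fixed $t_0>0$, uniformly in $r\in[a_1,a_2]$ and $t\ge0$,
\begin{equation}\label{F}
F(r,t)\ge-(1+t)\,o_P(1),\qquad F(r,t_0)\le o_P(1),\qquad F(r,t)\ge-Ct^2-o_P(n^{-1/2}).
\end{equation}
To prove this, let $N=\{j:\gamma_j>1\}$, so that $|N|+\sum_{j\notin N}\gamma_j=n\omega$. The choice $u=z_{N^c}$ gives the first bound. Whp $t_0\ge a_2\|g_N\|$, and then $F(r,t_0)\le\|z+r\Gh g_{N^c}\|^2-\|z\|^2$, which gives the second. For the third, use $2t\|\Gh u\|\le t^2/\nu_0+\nu_0\|\Gh u\|^2$ with $\nu_0=a_0^2/\sigma^2$:
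\[
F(r,t)\ge-\frac{t^2}{\nu_0}+\frac{2r}n\sum_j\frac{\sqrt{\gamma_j}\,g_jz_j}{1+\nu_0\gamma_j}
+\frac1n\sum_j\frac{\gamma_j(a_0^2g_j^2-\nu_0z_j^2)}{1+\nu_0\gamma_j}.
\]
Both averages are centered and have variance $O(\omega/n)$.

\emph{3) Vectors of small $\ell_1$-norm.} Fix $\theta_0\in(a_0/a_1,1)$, then a small $\iota\in(0,\epsilon)$, and then a small $\ell_0>0$. Put $\psi(\ell)=2\ell\sqrt{\log(1/\min(\ell,\ell_0))}$. Whp the following hold for all $\ell\in[\epsilon/\sqrt n,\ell_0]$:
\begin{enumerate}
\item[(i)] Every $w\in\cS$ with $\|x_0+w\|_1=\ell$ has $\|w\|\in[a_1,a_2]$ and $\ip hw\le(1+\iota)\psi(\ell)$.
\item[(ii)] Some $x_\ell$ has $\|x_\ell\|_1=\ell$, $\|x_\ell\|\le\iota$ and $\ip h{x_\ell}\ge(1-\iota)\psi(\ell)$.
\end{enumerate}
Note that $\ip h{x_0}=O_P(n^{-1/2})$ is uniformly negligible compared with $\psi(\ell)$.

For (i), let $x=x_0+w$. The squared entries of $x_0$ are uniformly integrable, so $|\ip x{x_0}|\le\epsilon^2/8$ when $\ell_0$ is small. This gives the bounds on $\|w\|$. Next take $T=(2+\iota)\sqrt{\log(1/\ell)}$ and $\tau=2/(2+\iota)^2<1/2$. Then
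\[
\ip hx\le T\ell+\epsilon\|\eta(h;T)\|,\qquad
\|\eta(h;T)\|^2\le\frac{e^{-\tau T^2}}{\tau n}\sum_ie^{\tau h_i^2}\le C_\iota\ell^2 ,
\]
where the last step is the law of large numbers. This proves (i).

For (ii), take $T=2(1-\iota)\sqrt{\log(1/\ell)}$ and spread the mass of $x_\ell$ evenly over $\{i:h_i>T\}$. Chebyshev's inequality at the $O(\sqrt{\log n})$ integer levels $\lceil T\rceil$ shows that, whp, all these sets have at least $nQ(T+1)/2\ge n\ell^{2-\iota}$ elements. Hence $\|x_\ell\|^2\le\ell^\iota\le\iota^2$.

\emph{4) The comparison.} Let
\[
M=\min\big\{F\big(r,(1+\iota)\psi(\ell)\big)+\lambda\ell:\ r\in[a_1,a_2],\ \ell\ge\epsilon/\sqrt n\big\}.
\]
By the first two bounds in \eqref{F}, whp $M\le\lambda\ell_0/2$ and a minimizing pair $(r,\ell)$ has $\ell\le\ell_0$. Every $w\in\cS$ has $\|x_0+w\|_1\ge\epsilon/\sqrt n$. Use (i) when this norm is at most $\ell_0$, and the first bound in \eqref{F} otherwise. We obtain $\inf_\cS\bar K\ge\|z\|^2+M$ whp.

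For the minimizing pair put $t=(1+\iota)\psi(\ell)$, $w'=\theta_0x_\ell-x_0\in\cB$ and $\theta=\|w'\|/r$. Since $\iota$ is small, $\theta\le(a_0+2\iota)/a_1<\theta_0$ and $\ip h{w'}\ge\theta t$. Convexity and the third bound in \eqref{F} give
\[
\bar K(w')-\|z\|^2\le\theta F(r,t)+\lambda\theta_0\ell
\le M-\lambda(1-\theta_0)\ell+Ct^2+o_P(n^{-1/2}).
\]
The ratio $t^2/\ell$ is small when $\ell_0$ is small. So whp $\inf_\cB\bar K\le\|z\|^2+M-3c/\sqrt n$, with $c$ independent of $\ell_0$.

It remains to concentrate $M$. Replacing $g$ by $g'$ is offset in $F$ by adding $a_2\|g-g'\|$ to $t$, and $\psi$ has slope at least $\sqrt{\log(1/\ell_0)}$. So $M$ is Lipschitz in $g$, for the Euclidean norm, with constant $\lambda a_2/\sqrt{n\log(1/\ell_0)}$. By the Gaussian Poincar\'e inequality, ${\rm Var}(M|z)$ is at most the square of this constant. Hence $|M-\E[M|z]|<c/\sqrt n$, except with probability $C/\log(1/\ell_0)$.

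Apply the two bounds of Lemma \ref{lem:comp} at the levels $\|z\|^2+\E[M|z]-jc/\sqrt n$, with $j=1$ and $j=2$ respectively. Then $\min_\cB L<\inf_\cS L$, and so $\|\widehat x\|<\epsilon$ by convexity, except with probability $C/\log(1/\ell_0)+o(1)$. Letting $\ell_0\to0$ completes the proof.

\end{document}
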